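\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\AIXI}{\textsc{AIXI}}
\newcommand{\UCAI}{\textsc{UCAI}}
\newcommand{\AIXItl}{\textsc{AIXI}$tl$}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\valT}{\mathrm{val}_{\mathrm{term}}}
\newcommand{\valP}{\mathrm{val}_{\mathrm{prob}}}
\newcommand{\valA}{\mathrm{val}_{\mathrm{all}}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Probabilistic Agents which are as Powerful as Incomputable Ones
on Finite-State Recurrence Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Computable variants of \AIXI{} avoid infinite loops by a timeout or a terminating language. This paper shows what is gained if the agent may instead hang with arbitrarily small probability. We consider tasks whose rules are a known finite automaton, whose goal is $\omega$-regular, and whose environment is an unknown deterministic computable function. Actions may be irreversible. Agents are compared by their worst-case probability of success over these environments.

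For recurrence (deterministic B\"uchi) goals, which include reachability, one probabilistic algorithm comes arbitrarily close to the best guarantee of any agent, computable or not. The boundary is exact: almost surely terminating algorithms suffice under all rules iff the goal is a safety goal, and probabilistic algorithms suffice under all rules iff it is a recurrence goal. For geometrically discounted reinforcement learning, we also give an algorithm whose average suboptimality, with probability at least $1-\varepsilon$, has lower limit zero in every computable stochastic environment. No bound on computation time is claimed.
\end{abstract}

\section{Introduction}

The agent \AIXI{} \citep{Hutter07} takes every Turing machine as a candidate model of its environment. Some candidates never halt, and \AIXI{} is incomputable \citep{LeikeHutter15}.

\AIXItl{} \citep{Hutter07} restores computability by bounding time and program length. \UCAI{} \citep{Katayama18} removes these bounds, but requires the candidates to be written in a terminating language. It also uses an ideal random source, to break ties. Katayama's stated motivation is to understand the limits of computable AI, and the paper closes by asking whether \AIXI{} is ever needed in place of \UCAI{}.

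In this paper, we put the random source to a different use: it decides how long to wait for programs that may never halt. The resulting agents need no terminating language. Our main results concern tasks with known finite-state rules, played in an unknown deterministic computable environment. The guarantee of an agent is its worst-case probability of success over these environments.

The first theorem shows that, for recurrence goals, a probabilistic algorithm approaches the best guarantee of \emph{any} agent, including \AIXI{} and agents with arbitrary oracles. Recurrence goals include reaching a target, avoiding a trap, and visiting a target infinitely often.

The second theorem classifies all $\omega$-regular goals by the kind of agent needed to approach the best guarantee under all rules:
\begin{center}
\begin{tabular}{l|ccc}
Goal & terminating & probabilistic & arbitrary\\ \hline
safety & enough & enough & enough\\
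recurrence, but not safety & not enough & enough & enough\\
not recurrence & not enough & not enough & enough
\end{tabular}
\end{center}
The first column includes \AIXItl{}, and \UCAI{} over every terminating language. For these tasks, the table answers Katayama's question about whether terminating agents are enough.

The third theorem drops the known rules. In geometrically discounted reinforcement learning, one probabilistic algorithm is, with high probability, optimal on average along a subsequence of lifetimes in every computable stochastic environment. The fourth shows that neither the subsequence nor the risk of hanging can be removed.

The first theorem has to overcome three problems.
\begin{description}
\item[Problem 1] No computable timeout is long enough for all environments.
\item[Problem 2] The agent cannot tell whether its current model is right, and one wrong action may lose the task.
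\item[Problem 3] Some risks cannot be checked in advance, and we must show that an incomputable agent cannot avoid them either.
\end{description}
For Problem~1 we use random timeouts that are long enough infinitely often. For Problem~2 the agent takes only risks that are proportional to its chance of detecting a wrong model, and it halves the proportion after each detection. For Problem~3 we use duality of matrix games: wherever such an agent is stuck, we build a prior on finitely many computable environments that holds back every agent.

Several ingredients are known. That a probabilistic machine can compute a function with no computable upper bound is due to Petri \citep[see][]{ZvonkinLevin70}; see also \citet{Kurtz81}. We use the ``fireworks'' proof, which \citet{RumyantsevShen} attribute to G\'acs. The closest earlier work is that of \citet{BDS22}, who use fireworks to obtain a probabilistic gambler with unbounded winnings on every computable sequence. A gambler can divide its stake and does not influence the sequence, so Problems~2 and~3 do not arise there. Reducing the chance of an irreversible move after bad evidence is the idea behind the Big Match \citep{BlackwellFerguson68} and the high-confidence predictions of \citet{Drucker13}. Our ranking of states follows the style of \citet{AHK07}.

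On the learning side, \citet{LattimoreHutter11} adapt the diagonal argument of \citet{Putnam63} and \citet{Legg06} to show that no deterministic computable policy is weakly asymptotically optimal. They ask whether a random source helps. Our last two theorems address that question. The exploration rule we use is in the spirit of \citet{LHS13}.

Section~\ref{sec:prep} fixes the definitions. Section~\ref{sec:contrib} describes the agents and states the theorems. Section~\ref{sec:concl} discusses their meaning, and Appendix~\ref{sec:proofs} contains the proofs.

\section{Preparation}\label{sec:prep}

\subsection{Agents and Environments}

Let $\cA$ and $\cE$ be finite non-empty sets of actions and percepts. At step $k$ the agent chooses $a_k\in\cA$ and receives $e_k\in\cE$. The history before step $k$ is $h_k=(a_1,e_1)\dots(a_{k-1},e_{k-1})$.

\begin{definition}[Agents]
An \emph{arbitrary agent} is any map from histories to probability distributions on $\cA$. A \emph{probabilistic algorithm} is a Turing machine with a private tape of fair coins that alternately writes actions and reads percepts. It \emph{hangs} if it fails to write its next action. It is \emph{terminating} if, on every finite sequence of percepts, it hangs with probability $0$.
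\end{definition}

\AIXItl{} and \UCAI{} are terminating in this sense.

\begin{definition}[Deterministic environment]
A \emph{response} is a function $b\colon\cA\to\cE$. A \emph{deterministic environment} $\mu$ maps each history to a response, and $e_k=\mu(h_k)(a_k)$. It is \emph{computable} if it is a total recursive function.
\end{definition}

The agent sees only $e_k$, not the percepts that other actions would have produced.

\subsection{Arenas and Goals}

An arena describes what the agent knows about its task.

\begin{definition}[Arena]
An \emph{arena} over a finite alphabet $\Sigma$ consists of the sets $\cA$ and $\cE$, a finite set $S$ of states, a start state $s_1$, a transition function $\tau\colon S\times\cA\times\cE\to S$, a non-empty word over $\Sigma$ labelling each transition, and a non-empty set $B(s)$ of responses for each $s\in S$.

A deterministic environment $\mu$ is \emph{legal} if $\mu(h)\in B(s)$ whenever the history $h$ leads to the state $s$. We write $s_k$ for the state after $h_k$, and $s[a,b]$ for $\tau(s,a,b(a))$.
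\end{definition}

A legal environment need not have finite memory. It may choose among the permitted responses by any computation on the whole history.

\begin{definition}[Goals]
A \emph{goal} is an $\omega$-regular set $L$ of infinite words over $\Sigma$. It is a \emph{safety} goal if every word outside $L$ has a prefix with no extension in $L$. It is a \emph{recurrence} goal if it is recognized by a deterministic B\"uchi automaton, that is, a deterministic finite automaton that accepts by visiting accepting states infinitely often.
\end{definition}

The names follow \citet{MannaPnueli90}. Every safety goal is a recurrence goal, recognized by an automaton whose only non-accepting state is absorbing.

\begin{definition}[Values]
An agent \emph{succeeds} if it never hangs and the concatenation of the labels of the transitions taken belongs to $L$. For an arena and a goal, let
\[
\valA=\sup_{\pi}\ \inf_{\mu\text{ computable and legal}}\ \Prob(\pi\text{ succeeds in }\mu),
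\]
where $\pi$ ranges over arbitrary agents. Define $\valP$ and $\valT$ in the same way, with $\pi$ ranging over probabilistic algorithms and terminating algorithms respectively.
\end{definition}

A hung run can be continued with a default action, so $\valT\le\valP\le\valA$.

\subsection{Random Timeouts}

\begin{definition}[Escaping function]
A total function $f\colon\mathbb N\to\mathbb N$ is \emph{escaping} if, for every total computable $g$, we have $f(n)\ge g(n)$ for infinitely many $n$.
\end{definition}

The following lemma is the known result mentioned in the introduction.

\begin{lemma}[Random timeouts]\label{lem:fire}
Given a rational $\varepsilon\in(0,1)$, a probabilistic machine can print $f(1),f(2),\dots$ so that, with probability at least $1-\varepsilon$, the function $f$ is total and escaping.
\end{lemma}

A proof is included in Appendix~\ref{sec:utility} for completeness.

\section{Contributions}\label{sec:contrib}

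\subsection{Matching Incomputable Agents}\label{sec:match}

Fix an arena and a deterministic B\"uchi automaton for the goal. Replace the arena by its product with the automaton, and add a bit recording whether the last label passed through an accepting state. This does not change the legal environments. Success now means visiting a set $G\subseteq S$ infinitely often.

\subsubsection{Sound Valuations}

Let $v\colon S\to[0,1]$ be a proposed probability of success from each state. Suppose that the agent is in state $s$ and expects the response $\hat b\in B(s)$. For $\delta>0$, $a\in\cA$ and $b\in B(s)$, put
\begin{equation}\label{eq:M}
M(a,b)=v(s[a,b])-v(s)+\delta\,\mathbf 1[b(a)\ne\hat b(a)].
\end{equation}
The last term credits the agent for discovering that its expectation was wrong.

A distribution $x$ on $\cA$ is \emph{prudent} for $(s,\hat b,\delta)$ if $\sum_a x(a)M(a,b)\ge0$ for every $b\in B(s)$. An action is \emph{admissible} for $(s,\hat b,\delta)$ if some prudent distribution gives it positive probability. Define
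\begin{align*}
W^\delta_0&=W_0=G\cup\{s: v(s)=0\},\\
W^\delta_{i+1}&=W^\delta_i\cup\{s:\text{for each }\hat b\in B(s),\text{ some admissible }a\text{ has }s[a,\hat b]\in W^\delta_i\}.
\end{align*}

\begin{definition}[Sound valuation]
The function $v$ is \emph{sound} if both of the following hold.
\begin{description}
\item[(S1)] For each $s$, some distribution $x$ satisfies $\sum_a x(a)v(s[a,b])\ge v(s)$ for all $b\in B(s)$.
\item[(S2)] For every $\delta>0$, we have $W^\delta_{|S|-1}=S$.
\end{description}
\end{definition}

Condition (S1) says that the agent can preserve $v$ without any model. Condition (S2) says that a correct model lets it make progress, however small the credit $\delta$ is.

\subsubsection{The Algorithm}\label{sec:alg}

The algorithm uses a rational $\varepsilon\in(0,1)$, a sound valuation $v$ with algebraic values, and a timeout function $f$.

Let $\delta_j=\varepsilon2^{-j-1}$ for $j\ge0$. The prudent distributions for $(s,\hat b,\delta_j)$ form a convex set, which is non-empty by (S1). Hence one of them gives positive probability to every admissible action. Let $x_{s,\hat b,j}$ be such a distribution with algebraic entries. It can be computed by the decision procedure of \citet{Tarski51}.

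Compute a positive rational lower bound $\theta_j$ on the positive entries of all $x_{s,\hat b,i}$ with $i\le j$. Epoch $n$ consists of the steps $t_n\le k<t_{n+1}$, where
\[
t_1=1,\qquad K_n=\bigl\lceil n\,\theta_{t_n+n}^{-|S|}\bigr\rceil,\qquad t_{n+1}=t_n+n|S|K_n .
\]
Among the first $n$ Turing machines, call one \emph{active} in epoch $n$ if, on every history of length less than $t_{n+1}$, it returns a permitted response within $f(n)$ computation steps. At step $k$ of epoch $n$ the agent proceeds as follows.
\begin{enumerate}
\item Find the first active machine that reproduces all percepts so far, and let $\hat b_k$ be its response on $h_k$. If there is none, let $\hat b_k$ be a fixed element of $B(s_k)$.
\item Let $j_k$ be the number of earlier \emph{surprises}, that is, steps $i<k$ with $e_i\ne\hat b_i(a_i)$.
\item Draw $a_k$ from $x_{s_k,\hat b_k,j_k}$.
\end{enumerate}
The value $f(n)$ is obtained from Lemma~\ref{lem:fire} at the start of epoch $n$, using separate coins.

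\subsubsection{Optimality}

A \emph{finite prior} is a probability distribution on finitely many computable legal environments. For the arena started in state $s$, let
\begin{equation}\label{eq:w}
w(s)=\inf_{\lambda\text{ finite prior}}\ \sup_{\pi\text{ arbitrary}}\ \sum_\mu\lambda(\mu)\,\Prob(\pi\text{ succeeds in }\mu).
\end{equation}
This is the worst case for a Bayes-optimal agent that is told the true prior.

\begin{theorem}[Matching incomputable agents]\label{th:match}
There is a probabilistic algorithm with the following property. Given an arena, a deterministic B\"uchi automaton for the goal, and a rational $\varepsilon\in(0,1)$, it hangs with probability at most $\varepsilon$, and it succeeds with probability at least $\valA-2\varepsilon$ in every computable legal environment. Moreover,
\[
\valP=\valA=w(s_1)=\max\{v(s_1): v\text{ is sound}\}.
\]
This number is algebraic and can be computed from the arena and the automaton.
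\end{theorem}

The proof is in Appendix~\ref{sec:main}.

\subsection{Which Agents Suffice for Which Goals}

\begin{theorem}[Classification of goals]\label{th:class}
Let $L$ be an $\omega$-regular goal.
\begin{enumerate}
\item If $L$ is a safety goal, then $\valT=\valP=\valA$ in every arena.
\item If $L$ is a recurrence goal but not a safety goal, then $\valP=\valA$ in every arena, and for every $m\ge2$ there is an arena with $\valT\le1/m$ and $\valP=1$.
\item If $L$ is not a recurrence goal, then there is an arena with $\valP=0$ and $\valA=1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:main}. The gap in Part~2 applies to every terminating algorithm, so no choice of language or prior lets \UCAI{} close it.

\subsection{Learning without Known Rules}

\subsubsection{Stochastic Environments}

A \emph{probabilistic program} $q$ is a Turing machine with a tape of fair coins that alternately reads actions and writes percepts. Let $\Omega(q)$ be the set of coin tapes on which it answers every finite sequence of actions. If $\Prob(\Omega(q))>0$, let $\mu_q$ be the environment obtained by conditioning the tape on $\Omega(q)$.

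Every environment with computable conditional probabilities is some $\mu_q$ with $\Prob(\Omega(q))=1$. A \emph{terminating language} $\cM$ is a recursively enumerable set of programs $q$ for which $\Omega(q)$ contains every tape.

Fix a reward function $r\colon\cE\to[0,1]\cap\mathbb Q$ and a rational $\gamma\in(0,1)$. For a policy $\pi$ and an environment $\mu$, let
\[
V^\pi(h_k)=(1-\gamma)\,\Ex\Bigl[\sum_{i\ge0}\gamma^i r(e_{k+i})\Bigm|h_k\Bigr],
\qquad V^*=\sup_\pi V^\pi .
\]
Let $Q^*(h,a)$ be the optimal value at $h$ when the next action is $a$. The \emph{average suboptimality} is
\[
R_T=\frac1T\sum_{k=1}^T\bigl(V^*(h_k)-V^\pi(h_k)\bigr).
\]
Weak asymptotic optimality means $R_T\to0$.

\subsubsection{The Learning Agent}\label{sec:learner}

Here epoch $n$ consists of the steps $n!\le k<(n+1)!$. Put $N_n=(n+1)!+n$.

Let $g_0(n)$ bound the time taken for $N_n$ interaction steps, over all tapes and actions, by the programs enumerated into $\cM$ within $n$ stages. Such a bound is computable by K\"onig's lemma. Let $f$ be the maximum of $g_0$ and the function of Lemma~\ref{lem:fire}.

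Enumerate the probabilistic programs as $q_1,q_2,\dots$. For $i\le n$, let $\Omega_{i,n}$ be the set of tapes on which $q_i$ answers each action sequence of length $N_n$ within $f(n)$ computation steps. If this set has positive measure, conditioning $q_i$ on it gives a \emph{hypothesis} $\nu_i$ of epoch $n$.

Write $\nu(h)$ for the probability under $\nu$ of the percepts of $h$, given its actions. A hypothesis $\nu_i$ is \emph{plausible} at $h$ if
\[
\nu_i(h)>0\quad\text{and}\quad\nu_i(h)\ge n^{-3}\max_j\nu_j(h).
\]
Let $d_h(\nu,\nu')$ be the largest total variation distance, over deterministic policies, between the laws of the next $n$ steps after $h$ under $\nu$ and $\nu'$.

When no experiment is in progress, the agent acts as follows.
\begin{enumerate}
\item If two plausible hypotheses have $d_h\ge1/n$, it starts an \emph{experiment}. That is, it follows a policy attaining this distance for $n$ steps, or until the epoch ends.
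\item Otherwise it takes a \emph{greedy} step. It chooses the action given by expectimax search of depth $n$, with discount $\gamma$, in the mixture $\xi=\sum_i\nu_i$. If $\xi(h)=0$, it takes a fixed action.
\end{enumerate}
All these quantities are rational and computable from $f(n)$. Ties are broken in a fixed order. Thus a total $f$ determines a total deterministic policy $\pi_f$.

\begin{theorem}[Learning in all computable environments]\label{th:learn}
Fix a terminating language $\cM$ and a rational $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$ over the agent's coins, $f$ is total and $\pi_f$ has both of the following properties.
\begin{enumerate}
\item For every $q$ with $\Prob(\Omega(q))>0$, we have $\liminf_T R_T=0$ almost surely in $\mu_q$.
\item For every $q\in\cM$, we have $\lim_T R_T=0$ almost surely in $\mu_q$.
\end{enumerate}
\end{theorem}

Whether this agent hangs depends only on its coins. Part~1 therefore covers computable games whose other players are finitely many independent copies of the agent itself, conditioned on none of the copies hanging.

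The next theorem shows that Part~1 needs both the risk of hanging and the lower limit.

\begin{theorem}[Limits of learning]\label{th:limits}
Let $\cA=\cE=\{0,1\}$ and $r(e)=e$. Consider computable deterministic environments in which exactly one action gives reward $1$ at each step.
\begin{enumerate}
\item For every terminating algorithm there is such an environment in which the upper limit of its average reward is almost surely at most $1/2$.
\item For every probabilistic algorithm and every $\delta>0$ there is such an environment in which the following event has probability at most $\delta$: the algorithm never hangs, and the lower limit of its average reward exceeds $1/2$.
\end{enumerate}
\end{theorem}

In these environments, once the coins are fixed, $R_T$ equals one minus the average reward, up to $O(1/T)$. Both theorems are proved in Appendix~\ref{sec:main}.

\section{Conclusions}\label{sec:concl}

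For tasks with known finite-state rules and deterministic computable environments, we have determined which $\omega$-regular goals can require an incomputable agent. Recurrence goals never do. On these goals, what holds back \UCAI{} and \AIXItl{} in principle is the demand that the agent terminate with probability $1$. Relaxing this to $1-\varepsilon$ recovers the best worst-case guarantee, up to $2\varepsilon$.

The results concern computability only. The environment waits while the agent thinks, and we give no bound on the time until success. Theorems~\ref{th:match} and~\ref{th:class} compare worst cases; they do not say that our agent matches every other agent in each individual environment. We have not treated arenas with noisy responses, or determined $\valP$ for general $\omega$-regular goals.

\appendix

\section{The Detailed Proofs}\label{sec:proofs}

Appendix~\ref{sec:utility} treats timeouts, diagonalization and goals. Appendices~\ref{sec:sound} and~\ref{sec:epoch} analyse the two agents, and Appendix~\ref{sec:main} proves the theorems. Besides the minimax theorem and standard facts on martingales, we use three published results.

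\begin{description}
\item[(F1)] \citep{BKS50} In a finite matrix game of value $0$, the minimizing column player has a mixed strategy against which every row has payoff at most $0$, and every row used by no optimal strategy of the row player has negative payoff.
\item[(F2)] \citep{Tarski51} The ordered field of real numbers has effective quantifier elimination. In particular, a non-empty set that is first-order definable with algebraic parameters contains an algebraic point, and one can be computed.
\item[(F3)] \citep{McNaughton66,Landweber69} Every $\omega$-regular $L$ is recognized by a deterministic Muller automaton. Call the set of states on a reachable closed path of positive length a \emph{loop}; a run is accepted iff the states it visits infinitely often form an accepting loop. Then $L$ is a recurrence goal iff every loop that contains an accepting loop is accepting.
\end{description}

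\subsection{Timeouts, Diagonalization and Goals}\label{sec:utility}

\begin{proof}[Proof of Lemma~\ref{lem:fire}]
Enumerate the partial computable functions as $\varphi_1,\varphi_2,\dots$. Each index may hold one pending argument, and initially none does. At stage $n$, do the following for each $i\le n$.

If $i$ holds an argument $x$ and $\varphi_i(x)$ halts within $n$ steps, discard $x$. If $i$ now holds no argument, toss a coin with heads probability $\varepsilon2^{-i}$. On tails, make $n$ the pending argument of $i$. On heads, run $\varphi_i(n)$ without a time limit and record the result. At the end of the stage, print the largest result recorded in this stage, or $0$ if there is none.

Call a toss for $i$ at stage $n$ \emph{dangerous} if $\varphi_i(n)$ is undefined. Each $i$ has at most one dangerous toss: on heads the machine hangs, and on tails the argument stays pending forever. Whether a toss is dangerous is settled before it is made. Hence the machine hangs with probability at most $\sum_i\varepsilon2^{-i}=\varepsilon$.

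If the machine never hangs and $\varphi_i$ is total, then $i$ has infinitely many tosses. Almost surely on this event, infinitely many of them are heads, and at those stages $f(n)\ge\varphi_i(n)$. There are only countably many $i$, so $f$ is almost surely escaping when it is total.
\end{proof}

\begin{lemma}[Diagonalization against algorithms that may hang]\label{lem:diag}
Suppose that a probabilistic algorithm guesses the bits of a sequence, and is told each bit after its guess. For every $\delta>0$ there is a computable sequence on which the following event has probability at most $\delta$: the algorithm never hangs, and the lower limit of its proportion of correct guesses exceeds $1/2$.
\end{lemma}

\begin{proof}
For a finite string $x$, let $p(x)$ be the probability of completing $|x|$ guesses against $x$. Extending $x$ cannot increase $p$. Let $p^*=\inf_xp(x)$. Fix a string $x^0$ with $p(x^0)<p^*+\delta/2$ and a rational $c$ with $p^*-\delta/2<c<p^*$. Every extension $x$ of $x^0$ satisfies $c<p(x)<c+\delta$.

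Given $x^{j-1}$ of length $n_{j-1}$, put $n_j=2jn_{j-1}+j^3$. Let $D_j$ be the event that $n_j$ guesses are completed and more than $(1/2+1/j)n_j$ of them are correct.

Extend $x^{j-1}$ to length $n_j$ by fair random bits, and complete a hung run with default guesses. The number of correct guesses on the new bits is binomial with parameter $1/2$. On $D_j$ it exceeds its mean by more than $n_j/(2j)$. By Chebyshev's inequality, $D_j$ has probability at most $j^2/n_j\le1/j$, on average over the extension.

For each extension $x$ of length $n_j$, simulate the algorithm until finitely many completed runs have been found whose total probability exceeds $c$. Let $u(x)$ be the total probability of those found runs that lie in $D_j$. This is a computable rational, and its average over $x$ is at most $1/j$. Let $x^j$ be the first extension with $u(x^j)\le1/j$.

The limit of the strings $x^j$ is computable from the finite data $x^0$ and $c$. Against it,
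\[
\Prob(D_j)\le u(x^j)+p(x^j)-c\le1/j+\delta .
\]
The event in the statement implies $D_j$ for all large $j$. By Fatou's lemma, its probability is at most $\delta$.
\end{proof}

\begin{lemma}[Witnessing words]\label{lem:words}
Let $L$ be $\omega$-regular.
\begin{enumerate}
\item If $L$ is not a safety goal, there are non-empty words $\alpha,\beta,\zeta,\zeta'$ such that $\alpha\beta^\omega\notin L$ and $\alpha\beta^n\zeta(\zeta')^\omega\in L$ for all $n\ge0$.
\item If $L$ is not a recurrence goal, there are non-empty words $\alpha,\beta,\zeta$ such that $\alpha$ followed by an infinite sequence of factors $\beta$ and $\zeta$ is in $L$ iff $\zeta$ is used finitely often.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a deterministic Muller automaton for $L$.

For Part~1, take a word outside $L$ all of whose prefixes extend into $L$. Its run settles in a rejecting loop. Let $\alpha$ lead to a state of this loop, and let $\beta$ traverse the whole loop from that state back to itself. Some word is accepted from that state, and hence so is an ultimately periodic word $\zeta(\zeta')^\omega$.

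For Part~2, (F3) gives an accepting loop contained in a rejecting one. Let $\alpha$ lead to a state of the smaller loop. Let $\beta$ and $\zeta$ traverse the smaller and the larger loop respectively, from that state back to itself.
\end{proof}

\subsection{Sound Valuations}\label{sec:sound}

We work in the product arena of Section~\ref{sec:match}.

\begin{lemma}[Sound valuations can be achieved]\label{lem:achieve}
Let $v$ be sound with algebraic values, and let $f$ be a fixed escaping function. The agent of Section~\ref{sec:alg} succeeds with probability at least $v(s_1)-\varepsilon$ in every computable legal environment $\mu$.
\end{lemma}

\begin{proof}
Since $f$ is fixed, $\hat b_k$ and $j_k$ are functions of $h_k$. Put
\[
\Phi_k=v(s_k)+\sum_{i<j_k}\delta_i .
\]
The increment $\Phi_{k+1}-\Phi_k$ is the entry $M(a_k,\mu(h_k))$ of the matrix \eqref{eq:M} for $(s_k,\hat b_k,\delta_{j_k})$. The action is drawn from a prudent distribution, so $\Phi$ is a bounded submartingale. The sum in $\Phi_k$ is non-decreasing and at most $\varepsilon$. Therefore $v(s_k)$ converges almost surely to some $Y\in[0,1]$, and
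\begin{equation}\label{eq:Y}
\Ex Y\ge v(s_1)-\varepsilon .
\end{equation}

We next show that $W_0$ is almost surely visited infinitely often. Fix a machine for $\mu$, and call epoch $n$ \emph{good} if this machine is active in it. Its largest running time on histories of length less than $t_{n+1}$ is a total computable function of $n$. Since $f$ is escaping, infinitely many epochs are good.

In a good epoch, each surprise refutes an active machine, and the machine for $\mu$ is never refuted. So the epoch has at most $n-1$ surprises, and $j_k\le t_n+n$ throughout it. Put $\theta=\theta_{t_n+n}$.

Divide the good epoch into blocks of $|S|$ steps. Call a block \emph{eventful} if it contains a surprise or a step $k$ with $s_k\in W_0$. Until the first surprise in a block, the credit $\delta=\delta_{j_k}$ is constant. By (S2), the block starts in $W^\delta_{|S|-1}$.

If $s_k\in W^\delta_{i+1}\setminus W^\delta_i$, some admissible action $a$ has $s_k[a,\hat b_k]\in W^\delta_i$. This action is drawn with probability at least $\theta$. If it is drawn, either there is a surprise or $s_{k+1}\in W^\delta_i$. Hence, given any past, the block is eventful with probability at least $\theta^{|S|}$.

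The epoch consists of $n$ groups of $K_n$ blocks. The probability that some group has no eventful block is at most
\[
n\bigl(1-\theta^{|S|}\bigr)^{K_n}\le n\exp(-n).
\]
Otherwise there are at least $n$ eventful blocks and at most $n-1$ surprises, so $W_0$ is visited. By the Borel--Cantelli lemma, almost surely $W_0$ is visited in all but finitely many good epochs.

Thus, on almost every run that visits $G$ only finitely often, $v(s_k)=0$ infinitely often, and so $Y=0$. Since $Y\le1$, the probability of success is at least $\Ex Y$. Now apply \eqref{eq:Y}.
\end{proof}

\begin{lemma}[The Bayes value is sound]\label{lem:sound}
The function $w$ of Eq.~\eqref{eq:w} is sound.
\end{lemma}

\begin{proof}
Both parts use the following construction. Given $\kappa>0$, choose for each state $s'$ a finite prior $\lambda_{s'}$ against which no agent starting in $s'$ succeeds with probability above $w(s')+\kappa/2$. Draw $\mu_{s'}$ from $\lambda_{s'}$ for each $s'$, independently of each other and of all other draws. To \emph{restart} means to behave from now on as $\mu_{s'}$, where $s'$ is the current state, treating the history as empty.

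The history before a restart is independent of the $\mu_{s'}$, and success does not depend on any finite part of the run. So an agent succeeds with conditional probability at most $w(s')+\kappa/2$ after a restart in $s'$.

\medskip\noindent\emph{Condition (S1).}
Suppose that it fails at $s$. By the minimax theorem there are a distribution $y$ on $B(s)$ and $\kappa>0$ such that
\[
\sum_b y(b)\,w(s[a,b])\le w(s)-\kappa\qquad\text{for all }a.
\]
Let the environment use a response drawn from $y$ for one step, and then restart. This is a finite prior against which every agent succeeds with probability at most $w(s)-\kappa/2$. That contradicts \eqref{eq:w}.

\medskip\noindent\emph{Condition (S2).}
Fix $\delta>0$. The sets $W^\delta_i$ are constant from $i=|S|-1$ onwards: they increase until they stabilize, and they are all empty if $W_0$ is empty. Suppose that $U=S\setminus W^\delta_{|S|-1}$ is non-empty. Then $U\cap G=\emptyset$ and $w>0$ on $U$. For each $s\in U$ there is $\hat b_s\in B(s)$ such that
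\begin{equation}\label{eq:trap}
s[a,\hat b_s]\in U\quad\text{for every action $a$ admissible for }(s,\hat b_s,\delta).
\end{equation}
Let $\bar w=\max_{s\in U}w(s)$ and $U'=\{s\in U:w(s)=\bar w\}$.

For $s\in U'$, consider the matrix game \eqref{eq:M} for $(s,\hat b_s,\delta)$, with $v=w$. Its value is at least $0$ by (S1). An optimal row strategy is therefore prudent, and uses only admissible actions. By \eqref{eq:trap} and the maximality of $\bar w$, its payoff against the column $\hat b_s$ is at most $0$. So the value is $0$, and the prudent distributions are exactly the optimal row strategies.

Let $y_s$ be the column strategy given by (F1), and put
\[
g_s(a)=\sum_b y_s(b)\,w(s[a,b])-\bar w .
\]
Then for every $a$,
\begin{equation}\label{eq:dual}
g_s(a)+\delta\,y_s\{b:b(a)\ne\hat b_s(a)\}\le0,
\end{equation}
with strict inequality if $a$ is not admissible. In particular $g_s(a)\le0$.

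Call $a$ \emph{idle} at $s$ if $g_s(a)=0$. For an idle action, both terms of \eqref{eq:dual} vanish. This has two consequences.
\begin{itemize}
\item Every $b$ in the support of $y_s$ gives the same percept $\hat b_s(a)$.
\item The action is admissible. By \eqref{eq:trap} the next state is in $U$, and since $g_s(a)=0$, it is in $U'$.
\end{itemize}
Choose $\kappa\in(0,\bar w]$ such that $g_s(a)\le-\kappa$ for all $s\in U'$ and all $a$ that are not idle at $s$.

Now define a prior for a start state in $U'$. Draw $b_s$ from $y_s$ once for each $s\in U'$, independently. The environment responds with $b_s$ in state $s$, as long as the state is in $U'$ and all earlier actions were idle. As soon as this condition fails, it restarts. There are finitely many outcomes of the draws, and each gives a computable legal environment. So this is a finite prior.

An agent that always plays idle actions remains in $U'$ and fails. Until its first non-idle action, its percepts do not depend on the draws. So if that action is $a$, played in state $s$, then $b_s$ still has conditional distribution $y_s$. The conditional probability of success is then at most
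\[
\sum_b y_s(b)\,w(s[a,b])+\kappa/2\le\bar w-\kappa/2 .
\]
Thus every agent succeeds with probability at most $\bar w-\kappa/2$ from a state where $w=\bar w$. This contradicts \eqref{eq:w}, so $U$ is empty.
\end{proof}

\subsection{One Epoch of the Learning Agent}\label{sec:epoch}

\begin{lemma}[Few experiments]\label{lem:epoch}
Fix a total $f$ and a hypothesis $\nu$ of epoch $n$. Let $\pi_f$ interact with $\nu$ from step $1$ to the end of epoch $n$. With probability at least $1-9n^{-2}$, the hypothesis $\nu$ is plausible throughout epoch $n$, and at most $2n^8$ steps of that epoch belong to experiments.
\end{lemma}

\begin{proof}
Each ratio $\nu_j(h_k)/\nu(h_k)$ is a non-negative supermartingale with initial value $1$. It ever exceeds $n^3$ with probability at most $n^{-3}$. Summing over $j$, the hypothesis $\nu$ stays plausible except with probability $n^{-2}$.

The square root of each ratio is also a supermartingale. Put
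\[
Z_k=\sum_j\sqrt{\nu_j(h_k)/\nu(h_k)},\qquad\text{so that }Z_1\le n.
\]
Suppose that an experiment starts at step $k$ and that its $n$ steps fit in the epoch. Under its policy, one of the two hypotheses, say $\nu_j$, has total variation distance at least $1/(2n)$ from $\nu$.

Distributions $P,P'$ at total variation distance $d$ satisfy $\sum_z\sqrt{P(z)P'(z)}\le1-d^2/2$. So the experiment multiplies the $j$th term of $Z$ by at most $1-1/(8n^2)$ in conditional expectation. This term is at least $n^{-3/2}$ at step $k$, because $\nu_j$ is plausible. Hence
\[
\Ex[Z_{k+n}\mid h_k]\le Z_k-n^{-7/2}/8 .
\]
Experiments occupy disjoint intervals, and the total expected decrease of the non-negative supermartingale $Z$ is at most $n$. The expected number of complete experiments is therefore at most $8n^{9/2}$.

By Markov's inequality, this number exceeds $n^7$ with probability at most $8n^{-5/2}$. At most one further experiment is cut short by the end of the epoch. Since $n(n^7+1)\le2n^8$, the lemma follows.
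\end{proof}

\subsection{Proofs of the Main Theorems}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{th:match}]
Since $S$, $\cA$ and the sets $B(s)$ are finite, soundness is a first-order property of the real vector $v$. Let $c^*$ be the supremum of $v(s_1)$ over sound $v$.

By (F2), for every rational $c<c^*$ there is an algebraic sound $v$ with $v(s_1)>c$. By Lemmas~\ref{lem:fire} and~\ref{lem:achieve}, the algorithm of Section~\ref{sec:alg} with this $v$ hangs with probability at most $\varepsilon$, and succeeds in every computable legal environment with probability at least
\begin{equation}\label{eq:guarantee}
(1-\varepsilon)(v(s_1)-\varepsilon)\ge v(s_1)-2\varepsilon .
\end{equation}
Hence $c^*\le\valP$.

The worst case of an agent is at most its average under any finite prior, so $\valA\le w(s_1)$. Lemma~\ref{lem:sound} gives $w(s_1)\le c^*$. Altogether,
\[
c^*\le\valP\le\valA\le w(s_1)\le c^* .
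\]
All these numbers are equal, and $w$ attains the supremum.

The set of sound $v$ that maximize $v(s_1)$ is thus non-empty and definable. By (F2), an algebraic member can be computed from the arena and the automaton. The required algorithm computes such a member and then runs as in Section~\ref{sec:alg}. Its guarantee is \eqref{eq:guarantee}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:class}]
\emph{Part 1.}
Take the product of the arena with an automaton whose only non-accepting state is absorbing. Call a product state \emph{bad} if the automaton is in that state. Success means never entering a bad state, so $w=0$ on bad states.

By Theorem~\ref{th:match}, Lemma~\ref{lem:sound} and (F2), there is an algebraic $v\colon S\to[0,1]$ that satisfies (S1), vanishes on bad states, and has $v(s_1)=\valA$. In each state, play an algebraic distribution witnessing (S1). This is a terminating algorithm, and $v(s_k)$ is a submartingale. Therefore
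\[
\Prob(s_k\text{ is not bad})\ge\Ex\,v(s_k)\ge\valA
\]
for every $k$. These events decrease to the event of success, so $\valT\ge\valA$.

\medskip\noindent\emph{Part 2.}
The equality $\valP=\valA$ is Theorem~\ref{th:match}. For the separation, take the words of Lemma~\ref{lem:words}(1). Let $\cE=\{1,\dots,m\}$ and $\cA=\cE\cup\{\mathrm{wait}\}$. In every state, permit exactly the constant responses.

The first step is labelled $\alpha$ and leads to a waiting state. There, the action $\mathrm{wait}$ is labelled $\beta$ and keeps the state. Any other action is a guess. If it equals the percept, the label is $\zeta$ and all later labels are $\zeta'$. Otherwise this label and all later labels are $\beta$. So the agent succeeds iff it eventually makes its one guess and the guess is correct.

Given a finite prior, an agent can wait until any two environments that ever differ under waiting have differed. The next percept is then determined, and it guesses correctly. Hence $w(s_1)=1$, and $\valP=1$ by Theorem~\ref{th:match}.

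Now fix a terminating algorithm and $\delta>0$. We define a sequence of percepts that ignores the actions. Given $e_1,\dots,e_{k-1}$, let $p_k(i)$ be the probability that the algorithm makes its guess at step $k$ and guesses $i$. Since the algorithm terminates almost surely, $p_k(i)$ can be computed to any precision. So we can compute an $e_k$ with
\[
p_k(e_k)\le\frac1m\sum_ip_k(i)+\delta2^{-k}.
\]
The algorithm succeeds with probability at most $\sum_kp_k(e_k)\le1/m+\delta$. Hence $\valT\le1/m$.

\medskip\noindent\emph{Part 3.}
Take the words of Lemma~\ref{lem:words}(2). Let $\cA=\cE=\{0,1\}$, and permit exactly the constant responses. Label the first step $\alpha$. Label each later step $\beta$ if $a_k=e_k$, and $\zeta$ otherwise. Success means making only finitely many wrong guesses.

An arbitrary agent can list the computable legal environments and follow the first one consistent with the history. Each wrong guess removes an environment that precedes the true one, so $\valA=1$. Lemma~\ref{lem:diag} gives $\valP=0$.
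\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:learn}]
By Lemma~\ref{lem:fire}, it suffices to treat a fixed escaping $f\ge g_0$. Let $\pi=\pi_f$, $q=q_i$ and $\mu=\mu_q$. Put
\[
\Delta_k=V^*(h_k)-Q^*(h_k,a_k)\in[0,1],\qquad
\bar\Delta_T=\frac1T\sum_{k\le T}\Delta_k .
\]

\noindent\emph{Reduction to $\bar\Delta_T$.}
The Bellman equations give
\[
V^*(h_k)-V^\pi(h_k)=\sum_{l\ge0}\gamma^l\,\Ex[\Delta_{k+l}\mid h_k].
\]
For fixed $l$, the terms $\Ex[\Delta_{k+l}\mid h_k]-\Delta_{k+l}$ are bounded martingale differences along each residue class of $k$ modulo $l+1$. Their average therefore tends to $0$ almost surely. Shifting the index by $l$ changes an average by at most $l/T$. Summing over $l$ with dominated convergence gives $R_T-\bar\Delta_T/(1-\gamma)\to0$ almost surely. It is thus enough to prove both parts for $\bar\Delta_T$.

\medskip\noindent\emph{Greedy steps.}
Let $\nu$ be the hypothesis obtained from $q_i$ in epoch $n$. Consider a greedy step $k$ at which $\nu$ is plausible. In the mixture $\xi$ conditioned on $h_k$, the implausible hypotheses have total weight at most $n^{-2}$. Every plausible one is within $1/n$ of $\nu$. Hence $d_{h_k}(\xi,\nu)\le2/n$.

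Action values of depth $n$ under $\xi$ and $\mu$ differ by at most $d_{h_k}(\xi,\mu)$, and truncation at depth $n$ lowers a value by at most $\gamma^n$. Therefore
\begin{equation}\label{eq:greedy}
\Delta_k\le4/n+\gamma^n+2d_{h_k}(\nu,\mu).
\end{equation}

\noindent\emph{Part 2.}
If $q\in\cM$, then $\nu$ agrees with $\mu$ on the first $N_n$ steps for all large $n$. By the Borel--Cantelli lemma, the conclusion of Lemma~\ref{lem:epoch} almost surely holds in all late epochs. For $T$ in epoch $n$, the number of experiment steps up to $T$ is then $O(n^9)$, whereas $T\ge n!$. On greedy steps, $\Delta_k\to0$ by \eqref{eq:greedy}. Hence $\bar\Delta_T\to0$.

\medskip\noindent\emph{Part 1.}
Let $P$ and $P_n$ be the laws of the coin tape conditioned on $\Omega(q)$ and on $\Omega_{i,n}$. Let $\eta_n$ be their total variation distance, with $\eta_n=1$ if $P_n$ is undefined. We claim that $\liminf_n\eta_n=0$.

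Let $\Omega_n$ be the set of tapes on which $q$ answers every action sequence of length $N_n$, without a time limit. These sets decrease to $\Omega(q)$. Fix a rational $c$ with $0<c<\Prob(\Omega(q))$. Let $g(n)$ be the least time limit within which $q$ answers each such sequence on a set of tapes of measure at least $c$. The function $g$ is total and computable, so $f(n)\ge g(n)$ for infinitely many $n$.

For these $n$, we have $\Prob(\Omega_{i,n})\ge c$, and both $\Omega_{i,n}$ and $\Omega(q)$ lie in $\Omega_n$. Their symmetric difference has measure at most
\[
2\Prob(\Omega_n)-c-\Prob(\Omega(q)),
\]
which tends to $\Prob(\Omega(q))-c$. Since $c$ can be arbitrarily close to $\Prob(\Omega(q))$, the claim follows.

Fix a step $k$ of an epoch $n$ for which $P_n$ is defined. Because $\pi$ is deterministic, the values of $h_k$ partition the relevant tapes into cells $C$. For each cell with $P(C)>0$, the triangle inequality gives
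\[
P(C)\,\mathrm{TV}\bigl(P(\cdot\mid C),P_n(\cdot\mid C)\bigr)\le|P-P_n|(C),
\]
where $|P-P_n|$ is the variation measure and we take the distance to be $1$ if $P_n(C)=0$. Under any deterministic policy, the next $n$ steps are a function of the tape. Summing over the cells therefore gives
\[
\Ex\,d_{h_k}(\nu,\mu)\le2\eta_n ,
\]
with the expectation taken in $\mu$.

In $\mu$, the conclusion of Lemma~\ref{lem:epoch} fails with probability at most $9n^{-2}+\eta_n$. Take $T=(n+1)!-1$. Bound $\Delta_k$ by $1$ before epoch $n$, during experiments, and on the event of failure. Use \eqref{eq:greedy} elsewhere. This gives
\[
\Ex\bar\Delta_T\le\frac{n!+2n^8}{(n+1)!-1}+\frac4n+\gamma^n+\frac9{n^2}+5\eta_n .
\]
The right-hand side tends to $0$ along a subsequence. By Fatou's lemma, $\liminf_T\bar\Delta_T=0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limits}]
For Part~1, let $\rho(h)$ be the probability that the algorithm plays the actions of $h$ when fed its percepts. Let $\rho(h,a)$ be the probability that it does so and then plays $a$. Since the algorithm is terminating, these numbers can be computed to any precision, and $\rho(h,0)+\rho(h,1)=\rho(h)$.

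At $h_k$, let the environment compute an action $a$ with
\[
\rho(h_k,a)\le\rho(h_k)/2+8^{-k},
\]
and reward only that action. In this environment there are at most $2^{k-1}$ possible histories $h_k$, and each has probability $\rho(h_k)$. Thus $\rho(h_k)<4^{-k}$ has probability at most $2^{-k}$.

By the Borel--Cantelli lemma, almost surely the conditional probability of reward at step $k$ is at most $1/2+2^{-k}$ for all large $k$. The strong law for bounded martingale differences completes the proof of Part~1.

For Part~2, consider environments that give reward $1$ exactly when $a_k$ equals the $k$th bit of a fixed sequence. The reward can be computed from the action and the bit, so the agent is a guessing algorithm as in Lemma~\ref{lem:diag}. That lemma supplies the required computable sequence.
\end{proof}

\end{document}
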